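# The Price of a Carathéodory Decomposition: Amortization Rates for Repeated Rankings with a Known Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a sequence of $T$ rankings of $n$ items can match a target exposure in a Position Based Model (PBM), when $T$ is known in advance. The expohedron method of Kletti, Renders and Loiseau uses $n$ distinct rankings, where a Birkhoff-von Neumann (BvN) decomposition uses up to $(n-1)^2+1$. Its unfairness decays like $1/T$.

In this paper we show that this saving has a price. For every PBM and almost every target, no method using $N$ distinct rankings has a decay exponent above $(N-1)/(n-1)$. For almost every PBM and target, and each integer $1\le r\le n-1$, we attain this bound: unfairness $T^{-r+o(1)}$ at all large horizons takes exactly $r(n-1)+1$ rankings. The Carathéodory and BvN numbers are the first and last of these thresholds. The same holds for every PBM with algebraic exposures, for $r$ up to the dimension over $\mathbb Q$ of the span of its exposure gaps. For DCG and targets well inside the expohedron, we give an explicit algorithm with unfairness $n^{-(1-o(1))\log_2 n}$ after $O(n^4)$ rankings.

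## 1 Introduction

A single ranking can rarely give each item the exposure it deserves. When a query is repeated, the system can vary its rankings so that the average exposure approaches a fair target. This is known as *amortization* [5, 19].

Kletti, Renders and Loiseau [11] amortize in three steps. They choose a Pareto-optimal point of the *expohedron*, the polytope of feasible exposures. They write it as a convex combination of $n$ rankings, called a Carathéodory decomposition. Then they deliver these rankings along a balanced word. They point out that having $n$ rankings rather than $(n-1)^2+1$ improves the guarantee on how evenly each ranking is delivered.

What an item receives, however, is exposure, and errors in the counts of different rankings can cancel. Take the Discounted Cumulative Gain (DCG) exposures $\gamma_k=1/\log_2(k+1)$. Then $|42(\gamma_2-\gamma_3)-11(\gamma_1-\gamma_3)|<10^{-3}$, so 53 swaps of two items can transfer less than a thousandth of a unit of exposure between them. A system that is audited after a known number of queries could use such corrections. We ask how much they can achieve, and how many distinct rankings they require.

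Our contributions are the following.

1. We prove that with $N$ distinct rankings the decay exponent of the unfairness is at most $(N-1)/(n-1)$, for every PBM and almost every target (Theorem 1). In particular, no choice of Carathéodory decomposition or delivery order improves the exponent 1.
2. We show that adding $(r-1)(n-1)$ suitable rankings to a Carathéodory decomposition of almost any target raises the exponent to $r$ (Theorem 2). This holds for all $r\le n-1$ for almost every PBM, and for almost every parameter of the usual one-parameter families. For algebraic PBMs it holds up to the largest exponent that the model allows.
3. For the same models, we extend these thresholds to the fairness-utility Pareto curve (Theorem 3).
4. We show that, for targets well inside the expohedron, large gains appear at horizons polynomial in $n$. The unfairness can be made exponentially small for randomly perturbed PBMs (Theorem 4) and superpolynomially small for DCG (Theorem 5). For DCG we also prove that the exponent at interior targets tends to infinity with $n$ (Theorem 6).

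## 2 Related work

**Fairness of exposure.** Singh and Joachims [19] optimize a bistochastic matrix and sample from its BvN decomposition. Diaz et al. [8] measure unfairness by the Euclidean distance to a target. The expohedron method [11] has been extended to another click model [12] and to groups [14]. These methods fix a distribution first and approximate its proportions afterwards.

**Balanced delivery.** Sampling gives an error of order $T^{-1/2}$. Balanced words [11], Tijdeman's chairman assignment [20] and the controller of Morik et al. [16] give order $1/T$. Recent work controls the prefixes of sequences of permutations [1] or of independent sets of a matroid [15], and the positional counts in a short list of rankings [9]. These are guarantees on counts, and they do not use cancellation between exposure values. We know of no earlier guarantee for amortization with an exponent above 1, nor of a lower bound that ties the exponent to the number of rankings.

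**Diophantine approximation.** Integer combinations of generic reals are known to be very dense. This fact is used for random subset sums [13] and for interference alignment [17]. Our rounding lemma is a classical transference argument [6]. Our matrices have many entries but at most $n$ free parameters, so results on generic matrices do not apply. We use instead a criterion of Aka, Breuillard, Rosenzweig and de Saxcé [2], which builds on Kleinbock and Margulis [10], and its algebraic counterpart due to Schmidt [18]. The new step is to choose rankings that satisfy these criteria and also surround the target. Our use of high-order differences for DCG follows an old idea, familiar from sigma-delta quantization [7].

## 3 Model and problem statement

**Setting.** There are $n\ge2$ items. A PBM is a vector $\gamma\in\mathbb R^n$ with $\gamma_1>\dots>\gamma_n$. A ranking is a permutation matrix $\pi$, and its exposure vector is $\pi\gamma$. The expohedron $\Pi(\gamma)$ is the convex hull of these vectors and has dimension $n-1$. Interior, volume and "almost every target" refer to its affine hull. Norms are Euclidean unless indicated.

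**Unfairness.** For a target $x\in\Pi(\gamma)$ and a horizon $T$, let

$$e_N(T,x)=\min\Big\|\frac1T\sum_{t=1}^T\pi_t\gamma-x\Big\|,$$

where the minimum is over sequences with at most $N$ distinct rankings. These rankings may depend on both $x$ and $T$. We write $e(T,x)$ when $N$ is unrestricted.

**Arithmetic rank.** Let $\kappa(\gamma)$ be the dimension over $\mathbb Q$ of the span of the gaps $\gamma_k-\gamma_n$, so that $1\le\kappa\le n-1$. Rational models have $\kappa=1$. For $\gamma_k=k^{-1/2}$ and $n\ge4$, $\kappa$ is the number of squarefree integers up to $n$.

**Families of PBMs.** A *family* is a real-analytic map $s\mapsto\gamma(s)$ from a connected open subset of a Euclidean space to the PBMs. It is *nondegenerate* if its members, together with $\mathbf 1$, span $\mathbb R^n$. A nonzero analytic function vanishes only on a null set, so almost every member of a nondegenerate family has $\kappa=n-1$.

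A family whose $n$ coordinate functions are linearly independent is nondegenerate. This covers:

- the family of all PBMs;
- Rank Biased Precision, $\gamma_k=(1-s)s^{k-1}$ with $0<s<1$;
- power laws, $\gamma_k=k^{-s}$ with $s>0$;
- DCG with an offset, $\gamma_k=1/\log_2(k+s)$ with $s>0$.

In the last case, take the smallest index $k$ occurring in a linear relation and continue the relation analytically to $s\downarrow1-k$. Only that term diverges, which is a contradiction.

**Objective.** We want to determine the *amortization exponent*

$$\theta_N(x)=\liminf_{T\to\infty}\frac{-\log e_N(T,x)}{\log T}.$$

Thus $\theta_N(x)\ge r$ means that unfairness $T^{-r+o(1)}$ is achievable at all large horizons. In Sections 4 to 6, constants may depend on everything that is fixed before $T$.

## 4 Two lower bounds

**Ignoring the horizon.** Let $\varepsilon_T$ be the unfairness of the first $T$ terms of a fixed infinite sequence. The triangle inequality gives

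$$T\varepsilon_T+(T+1)\varepsilon_{T+1}\ge\|\pi_{T+1}\gamma-x\|\ge\min_\pi\|\pi\gamma-x\|.\tag{1}$$

Unless $x$ is a vertex, the unfairness is therefore $\Omega(1/T)$ at one of any two consecutive horizons. This applies to balanced words and to every controller that does not use $T$.

**Using few rankings.** Knowing the horizon is not enough, because a small number of rankings can produce only a small number of averages.

**Theorem 1.** *Let $\gamma$ be any PBM, let $N\ge1$, and put $\mu=\min\{\frac{N-1}{n-1},\kappa(\gamma)\}$. For almost every target $x$, the inequality*

$$e_N(T,x)\ge T^{-\mu}/(\ln T)^3$$

*holds on a set of horizons of density one. In particular $\theta_N(x)\le\mu$.*

*Proof.* An average is determined by $N$ rankings and their multiplicities, which sum to $T$. So there are at most $(n!)^N(T+1)^{N-1}$ averages.

We can also count them item by item. The gaps $\gamma_k-\gamma_n$ generate a free abelian group of rank $\kappa$. The total exposure of an item is $T\gamma_n$ plus an element of this group with coordinates $O(T)$ in a fixed basis. The totals of $n-1$ items determine the last one, so there are $O(T^{\kappa(n-1)})$ averages.

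Together, the two counts give $O(T^{\mu(n-1)})$ averages. For $x$ uniform in $\Pi(\gamma)$, comparing volumes yields

$$\Pr[e_N(T,x)<\varepsilon]\le C(T^\mu\varepsilon)^{n-1}.$$

Call $T\ge3$ *exceptional* for $x$ if the claimed inequality fails. This has probability $O((\ln T)^{-3})$. The expected proportion of exceptional horizons in $[2^j,2^{j+1})$ is thus $O(j^{-3})$. By Markov's inequality, the proportion exceeds $1/j$ with probability $O(j^{-2})$. By the Borel–Cantelli lemma, this almost surely happens for only finitely many $j$. ∎

## 5 Enlarging a Carathéodory decomposition

Fix an integer $r\ge1$ and put $m=r(n-1)$. Given rankings $\pi_0,\dots,\pi_m$, let $M(\gamma)$ be the $(n-1)\times m$ matrix whose $j$-th column is $(\pi_j-\pi_0)\gamma$ with its last coordinate deleted. This matrix converts errors in counts into errors in exposure. The deleted coordinate is minus the sum of the others.

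### 5.1 Properties of extremal matrices

A real $(n-1)\times m$ matrix $M$ is *extremal* if for every $\sigma>0$ there is $c>0$ such that

$$\|Mq\|\ge c\|q\|^{1-r-\sigma}\qquad\text{for all }q\in\mathbb Z^m\setminus\{0\}.$$

For $r=1$, every invertible matrix is extremal. For $r\ge2$ we use two published criteria.

**Criterion A** (Aka et al. [2, Corollary 1.6 and Theorem 1.10]). *Let $s\mapsto M_s$ be a real-analytic map from a connected open set to the real $(n-1)\times m$ matrices. Suppose that for every subspace $W\subseteq\mathbb R^m$ there is an $s$ with $\dim M_sW\ge(\dim W)/r$. Then $M_s$ is extremal for almost every $s$.*

**Criterion B** (Schmidt [18], on Roth systems). *Let $M$ have real algebraic entries. If $\dim MW\ge(\dim W)/r$ for every rational subspace $W\subseteq\mathbb R^m$, then $M$ is extremal.*

Extremality keeps the images of integer vectors apart from each other. This forces them to spread evenly, which permits accurate rounding.

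**Lemma 1.** *Let $M$ be extremal of rank $n-1$, and let $0<\tau<1$. For all large $T$ and every $y\in\mathbb R^m$ there is $z\in\mathbb Z^m$ with*

$$\|z-y\|\le T^{1-\tau^2},\qquad\|M(z-y)\|\le T^{1-r+r\tau}.$$

*Proof.* Put $Q=T^{1-\tau}$ and $\sigma=\tau/m$, and consider the symmetric convex body

$$K=\{q\in\mathbb R^m:\ \|q\|\le Q,\ \|Mq\|\le Q^{1-r}\}.$$

It contains the sum of a ball of radius $Q/2$ in $\ker M$ and a ball of radius $\Omega(Q^{1-r})$ in the orthogonal complement. These spaces have dimensions $(r-1)(n-1)$ and $n-1$, so $\operatorname{vol}K=\Omega(1)$.

Let $\lambda_1\le\dots\le\lambda_m$ be the successive minima of $K$ with respect to $\mathbb Z^m$. If $\lambda_1\le1$, a nonzero integer point of $\lambda_1K$ has norm at most $Q$, and extremality gives $\lambda_1Q^{1-r}\ge cQ^{1-r-\sigma}$. So $\lambda_1=\Omega(Q^{-\sigma})$ in all cases.

Minkowski's second theorem states that $\lambda_1\cdots\lambda_m\operatorname{vol}K\le2^m$. Hence $\lambda_m=O(Q^{(m-1)\sigma})$, and $m\lambda_m\le Q^\tau$ for large $T$.

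Express $y$ in a basis of $\mathbb R^m$ consisting of integer points of $\lambda_mK$, and round each coefficient. The resulting integer point $z$ satisfies $z-y\in Q^\tau K$. Finally, $Q^{1+\tau}=T^{1-\tau^2}$ and $Q^{1-r+\tau}\le T^{1-r+r\tau}$. ∎

### 5.2 Choosing the additional rankings

We need rankings that surround the target and make $M(\gamma)$ extremal. The idea is to pretend that there are $r$ exposure models instead of one. A ranking then has $r$ exposure vectors, which together lie in a polytope of dimension $r(n-1)$. We complete the given decomposition to an affine basis of that polytope.

**Lemma 2.** *Let $\mathbf 1,\gamma^{(1)},\dots,\gamma^{(r)}\in\mathbb C^n$ be linearly independent, and let $\pi_0\gamma^{(1)},\dots,\pi_{n-1}\gamma^{(1)}$ be affinely independent. Then there are rankings $\pi_n,\dots,\pi_m$ such that every subspace $W\subseteq\mathbb C^m$ satisfies*

$$\max_{1\le l\le r}\dim M(\gamma^{(l)})W\ge(\dim W)/r.\tag{2}$$

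*Proof.* Let $H\subset\mathbb C^n$ be the space of vectors with zero sum. Let $V$ be the space of $n\times n$ matrices with zero row and column sums. The differences $\pi-\pi_0$ span $V$, by Birkhoff's theorem.

The map $\Phi:V\to H^r$ given by $\Phi(D)=(D\gamma^{(1)},\dots,D\gamma^{(r)})$ is onto. To see this, choose vectors $b_l$ with $b_l^\top\mathbf 1=0$, $b_l^\top\gamma^{(l)}=1$ and $b_l^\top\gamma^{(j)}=0$ for $j\ne l$. For any $a_1,\dots,a_r\in H$, the matrix $\sum_la_lb_l^\top$ lies in $V$ and is mapped to $(a_1,\dots,a_r)$.

So the vectors $\Phi(\pi-\pi_0)$ span $H^r$, which has dimension $m$. Those of $\pi_1,\dots,\pi_{n-1}$ are independent, because their first components are. Complete them to a basis with further rankings.

The map $q\mapsto(M(\gamma^{(1)})q,\dots,M(\gamma^{(r)})q)$ is now injective. Therefore $\dim W\le\sum_l\dim M(\gamma^{(l)})W$, which gives (2). ∎

We call the vectors $\gamma^{(l)}$ *companions* of $\gamma$. They will be other members of its family, or its Galois conjugates. They serve only to select the rankings.

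> **Algorithm 1: Amortization of order $r$.**
>
> Input: $\gamma$, $r$, $T$, and a Carathéodory decomposition of $x$ over $\pi_0,\dots,\pi_{n-1}$.
>
> 1. Choose companions $\gamma^{(1)}=\gamma,\gamma^{(2)},\dots,\gamma^{(r)}$ that are independent modulo $\mathbf 1$.
> 2. Add the rankings $\pi_n,\dots,\pi_m$ of Lemma 2.
> 3. Write $x=\sum_{j=0}^mp_j\pi_j\gamma$ with all $p_j>0$ and $\sum_jp_j=1$.
> 4. Round $y=T(p_1,\dots,p_m)$ to $z$ by Lemma 1, and set $z_0=T-\sum_{j\ge1}z_j$.
>
> Output: deliver each $\pi_j$ exactly $z_j$ times.

**Theorem 2.** *The following holds for every PBM $\gamma$ with algebraic entries, and for almost every member $\gamma$ of any nondegenerate family. Let $1\le r\le\kappa(\gamma)$ be an integer. Let $x$ be a convex combination, with positive weights, of $n$ affinely independent vertices of $\Pi(\gamma)$. Then these $n$ rankings extend to a set of $r(n-1)+1$ rankings such that, for every $\varepsilon>0$ and all large $T$, some sequence of $T$ rankings from the set has unfairness at most $T^{-r+\varepsilon}$.*

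*Proof.* We first show that Steps 1 and 2 produce an extremal matrix $M(\gamma)$. Its rank is $n-1$ by the hypothesis on the vertices. This settles $r=1$, so let $r\ge2$.

*Families.* Call a tuple $(\pi_0,\dots,\pi_m)$ *good* if $s\mapsto M(\gamma(s))$ satisfies the hypothesis of Criterion A. Over all $r\le n-1$ there are finitely many tuples. So, outside one null set of parameters, $M(\gamma(s))$ is extremal for every good tuple. This null set does not depend on $x$.

Let $\gamma$ be a member outside it. By nondegeneracy, Step 1 can choose the companions within the family. Then (2) says that the tuple of Step 2 is good.

*Algebraic models.* Write $\gamma-\gamma_n\mathbf 1=\sum_{j=1}^\kappa\omega_ju_j$, where the $\omega_j$ form a $\mathbb Q$-basis of the span of the gaps and $u_j\in\mathbb Q^n$. The $u_j$ are linearly independent and have last coordinate zero.

Let $\psi$ range over the automorphisms of a Galois number field containing the entries of $\gamma$. The matrix $(\psi(\omega_j))_{\psi,j}$ has rank $\kappa$, because the $\omega_j$ extend to a basis of the field and a basis has nonzero discriminant. Thus the conjugates $\psi(\gamma)$ span a space of dimension $\kappa$ modulo $\mathbf 1$, and Step 1 can choose the companions among them.

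Conjugation preserves the rank of a matrix. For rational $W$, all $r$ dimensions in (2) are therefore equal to $\dim M(\gamma)W$. Criterion B applies.

*Rounding.* The target lies in the interior of the original simplex. Give each added ranking a small weight $\delta>0$. The point

$$\frac{x-\delta\sum_{j\ge n}\pi_j\gamma}{1-(m-n+1)\delta}$$

is still in that interior, which provides the weights of Step 3.

By Lemma 1, $z_j=Tp_j+o(T)$ for every $j$, including $j=0$. So all counts are positive for large $T$. The unfairness is

$$\frac1T\Big\|\sum_{j=1}^m(z_j-y_j)(\pi_j-\pi_0)\gamma\Big\|\le\frac{\sqrt n}{T}\|M(\gamma)(z-y)\|\le\sqrt n\,T^{-r+r\tau}.$$

It remains to take $\tau<\min\{1,\varepsilon/r\}$. ∎

Almost every target lies in no convex hull of $n-1$ vertices. Every Carathéodory decomposition of such a target satisfies the hypothesis of Theorem 2, including the one computed in [11]. Combining this with Theorem 1 gives our main result.

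**Corollary 1.** *For the models of Theorem 2, almost every target $x$, and every $N\ge1$,*

$$\min\Big\{\Big\lfloor\frac{N-1}{n-1}\Big\rfloor,\kappa\Big\}\le\theta_N(x)\le\min\Big\{\frac{N-1}{n-1},\kappa\Big\}.$$

*In particular, for each integer $1\le r\le\kappa$, we have $\theta_N(x)\ge r$ if and only if $N\ge r(n-1)+1$. The best exponent over all $N$ is $\kappa$.*

For almost every PBM and target, the optimal exponent is thus $n-1$. Reaching it takes all $(n-1)^2+1$ rankings of the BvN bound.

**Intermediate times.** The gain at the horizon is compatible with balanced delivery before it. Let $r\ge2$ and fix $\varepsilon\in(0,1)$. The counts are $Tp_j+o(T)$, so they increase from $T$ to $2T$ once $T$ is large. One infinite sequence can therefore meet the bound at all large powers of two. Between these horizons, Tijdeman's theorem [20] gives an order in which each count stays within less than 1 of its linear interpolation. The unfairness is then also $O(1/T)$ at all times.

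## 6 Along the Pareto curve

We now include utility. Given relevances $\rho$, a target $\mathcal E^*$ and a trade-off $\alpha\in[0,1)$, the scalarized objective of [11] is

$$J(\mathcal E)=\alpha\rho^\top\mathcal E-(1-\alpha)\|\mathcal E-\mathcal E^*\|^2.$$

Its maximizer $x$ over $\Pi(\gamma)$ is a point of the Pareto curve. Let $R_N(T)$ be the smallest loss $J(x)-J(\mathcal E)$ over averages $\mathcal E$ of $T$ rankings, at most $N$ of them distinct.

Let $F$ be the face containing $x$ in its relative interior, and let $f=\dim F$. If $f=0$, a single ranking has zero loss. Otherwise, the splits of $F$ [11, Section 4.1] cut the ranks into consecutive blocks of sizes $n_b$. The face is the product of the expohedra of these blocks, and $f=\sum_b(n_b-1)$. Let $\kappa_F$ be the smallest arithmetic rank of a block with $n_b\ge2$.

**Theorem 3.** *Let $\gamma$ be algebraic, or lie outside a null set of parameters of a nondegenerate family. Fix $\rho$ and $\alpha$. For almost every $\mathcal E^*$, if $f\ge1$ and $N\ge f+1$, then*

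$$2\min\Big\{\Big\lfloor\frac{N-1}f\Big\rfloor,\kappa_F\Big\}\le\liminf_{T\to\infty}\frac{-\log R_N(T)}{\log T}\le2\min\Big\{\frac{N-1}f,\kappa_F\Big\}.$$

*Proof.* The point $x$ is the projection of $u=\mathcal E^*+\frac{\alpha}{2(1-\alpha)}\rho$ onto $\Pi(\gamma)$, and

$$J(x)-J(\mathcal E)=(1-\alpha)\big(\|\mathcal E-x\|^2+2(u-x)^\top(x-\mathcal E)\big).\tag{3}$$

The second term is nonnegative on $\Pi(\gamma)$ and vanishes on $F$.

On the set of targets that lead to a given face $F$, the point $x$ is the orthogonal projection of $u$ onto the affine hull of $F$. Null subsets of $F$ therefore pull back to null sets of targets. It suffices to treat almost every $x\in F$.

For the left inequality, let $r=\min\{\lfloor(N-1)/f\rfloor,\kappa_F\}$. Restricting to a block preserves algebraicity and nondegeneracy. So Theorem 2 applies to every block with $n_b\ge2$, after discarding finitely many further null sets. In each block, deliver equal partial rankings consecutively, and run all the blocks in parallel. The full ranking changes at most $\sum_br(n_b-1)=rf$ times, so at most $rf+1\le N$ rankings are used. Their average lies in $F$, within $T^{-r+o(1)}$ of $x$. Now apply (3).

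For the right inequality, let $\mu=\min\{(N-1)/f,\kappa_F\}\ge1$. Consider first sequences that stay in $F$. If $\mu=(N-1)/f$, repeat the proof of Theorem 1 with the first count, in dimension $f$. If $\mu=\kappa_F$, apply Theorem 1 to a block of rank $\kappa_F$. In both cases, at infinitely many horizons, all such sequences are at distance at least $T^{-\mu}/(\ln T)^3$ from $x$.

For the remaining sequences, take an affine function that vanishes on $F$ and is at least 1 at every vertex outside $F$. It is at least $1/T$ at their average, which is thus at distance $\Omega(1/T)$ from $x$. Since $\mu\ge1$, (3) concludes the proof. ∎

For almost every PBM, $\kappa_F$ is the size of the smallest nontrivial block minus one. That block determines the best rate available at $x$.

## 7 Polynomial horizons and DCG

Theorem 2 does not say how large $T$ must be, and it does not cover DCG with its usual offset. To address both points we drop the restriction on $N$ and correct the items one at a time.

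In this section $\gamma\in[0,1]^n$, with mean $\bar\gamma$. A target has *depth* $\eta\in(0,1]$ if it equals $(1-\eta)x'+\eta\bar\gamma\mathbf 1$ for some $x'\in\Pi(\gamma)$. Every interior target has some positive depth.

### 7.1 Correcting one item at a time

Call $\gamma$ *$(Q,\varepsilon)$-fine* if for every $y\in[-n,n]$ there is $d\in\mathbb Z^n$ with

$$\mathbf 1^\top d=0,\qquad\|d\|_\infty\le Q,\qquad|d^\top\gamma-y|\le\varepsilon.$$

> **Algorithm 2: Itemwise correction.**
>
> Input: a $(Q,\varepsilon)$-fine model $\gamma$, a target $x$ of depth $\eta$, and $T$.
>
> 1. Find a bistochastic matrix $P$ with $P\gamma=x$ and all entries at least $\eta/n$.
> 2. Round each entry of $TP$ up or down, keeping all row and column sums equal to $T$. Call the result $Z$.
> 3. For each $i<n$, take the vector $d$ for $y=Tx_i-(Z\gamma)_i$. Add it to row $i$ and subtract it from row $n$.
>
> Output: a decomposition of the resulting matrix into $T$ permutation matrices.

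**Lemma 3.** *If $\gamma$ is $(Q,\varepsilon)$-fine with $Q\ge1$, and $T\ge n^2Q/\eta$, then every target of depth $\eta$ satisfies $e(T,x)\le n\varepsilon/T$.*

*Proof.* For Step 1, mix a bistochastic matrix representing $x'$ with the uniform matrix. Step 2 is possible by integrality of network flows, and it leaves $|Tx_i-(Z\gamma)_i|\le n$.

All entries of $Z$ are at least $\lfloor nQ\rfloor\ge(n-1)Q$. Step 3 therefore keeps them nonnegative, and it preserves row and column sums. By König's theorem the result is a sum of $T$ permutation matrices. They can be listed with multiplicities in at most $n^2$ rounds, each subtracting a permutation in the support as often as possible.

The first $n-1$ items have total error at most $\varepsilon$ each, and the last has at most $(n-1)\varepsilon$. The error vector thus has norm at most $n\varepsilon$. ∎

### 7.2 Perturbed models

Suppose that the $n$ exposures are drawn independently from densities on $[0,1]$ bounded by $\phi$, and then sorted. The densities may differ, so this includes small random perturbations of a fixed model.

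**Theorem 4.** *Fix $\eta\in(0,1]$ and $T\ge16\phi n^{7/2}/\eta$. With probability at least $1-2^{2-n}$, every target of depth $\eta$ satisfies*

$$e(T,x)\le\Big(\frac{16\phi n^{7/2}}{\eta T}\Big)^{n-1}.$$

*Proof.* Fineness does not depend on the order of the coordinates, so we work before sorting and condition on $\gamma_n$. Put $h=n-1$ and $g=(\gamma_j-\gamma_n)_{j\le h}$. Define

$$Q=\frac{\eta T}{n^2},\quad R=\frac Q{2\sqrt n},\quad t=\frac h{2R},\quad\beta=8\phi t,\quad\varepsilon=R(2\beta)^h.$$

Then $Q\ge1$ and $\beta\le8\phi n^{7/2}/(\eta T)\le1/2$. Since $\phi\ge1$, we also have $t\le1/16$.

Consider the following Euclidean norm on $\mathbb R^h$ and its dual:

$$|q|^2=\frac{\|q\|^2}{R^2}+\frac{(g^\top q)^2}{\varepsilon^2},\qquad|w|_*^2=\min_{\xi\in\mathbb R}\big(R^2\|w-\xi g\|^2+\varepsilon^2\xi^2\big).$$

Banaszczyk's transference theorem [4] states that the covering radius of an $h$-dimensional Euclidean lattice, times the length of a shortest nonzero dual vector, is at most $h/2$.

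Suppose that the covering radius of $\mathbb Z^h$ in the norm $|\cdot|$ exceeds 1. Then there are a nonzero $w\in\mathbb Z^h$ and $0\le\xi\le h/(2\varepsilon)$ with $\|w-\xi g\|\le t$. As $|g_j|\le1$, this forces $\xi\ge1-t$. Hence $[\xi-t,\xi]$ is contained in

$$S=\big\{\xi'\in[\tfrac12,\tfrac h{2\varepsilon}]:\ \operatorname{dist}(\xi'g_j,\mathbb Z)\le2t\text{ for all }j\big\}.$$

For fixed $\xi'\ge1/2$, these $h$ conditions are independent, and each has probability at most $4t\phi\lceil\xi'\rceil/\xi'\le\beta$. The expected length of $S$ is thus at most $\beta^hh/(2\varepsilon)$. By Markov's inequality, the length reaches $t$ with probability at most $\beta^hR/\varepsilon=2^{-h}$.

Also, $\|g\|<n/R$ has probability at most $(2\phi n/R)^h\le\beta^h\le2^{-h}$.

Assume that neither event occurs, and let $|y|\le n$. The vector $q=yg/\|g\|^2$ satisfies $g^\top q=y$ and $\|q\|\le R$. Take $z\in\mathbb Z^h$ with $|z-q|\le1$. Then $|g^\top z-y|\le\varepsilon$ and $\|z\|_1\le2R\sqrt h\le Q$.

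The vector $d=(z,-\sum_jz_j)$ shows that $\gamma$ is $(Q,\varepsilon)$-fine. Lemma 3 gives $e(T,x)\le n\varepsilon/T\le(2\beta)^h$. ∎

The power $n-1$ cannot be improved. The total exposure of one item takes at most $(T+1)^{n-1}$ values. Over targets of depth $1/2$, its target ranges over an interval of length $(\gamma_1-\gamma_n)/2$. So at every horizon, some such target has $e(T,x)\ge\frac14(\gamma_1-\gamma_n)(T+1)^{-(n-1)}$.

### 7.3 DCG

Now let $\gamma_k=1/\log_2(k+1)$. We build a list of positive integer combinations of exposure gaps, in which the ratio of each term to the next is controlled. We then expand $y$ greedily along this list, as when making change with coins. The first list consists of finite differences.

**Theorem 5.** *Let $n\ge3$, $L=\log_2(n+1)$, and let $1\le\ell\le n-1$ be an integer. For DCG, every target of depth $\eta$ and every $T\ge2^\ell n^3L^2/\eta$, Algorithm 2 achieves unfairness at most*

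$$\frac nT\Big(\frac\ell{n-1}\Big)^\ell.$$

*It lists its rankings with multiplicities using a number of arithmetic and rounding operations polynomial in $n$.*

*Proof.* We have

$$\gamma_k=\ln2\int_0^\infty(k+1)^{-s}\,ds,\qquad(k+1)^{-s}=\frac1{\Gamma(s)}\int_0^1u^k\big(\ln\tfrac1u\big)^{s-1}du.$$

Hence $\gamma_k=\int_0^1u^{k-1}d\nu(u)$ for a positive measure $\nu$ on $(0,1)$, of total mass $\gamma_1=1$. Put $a=n-\ell$, and for $0\le j\le\ell$ define

$$\delta_j=\sum_{i=0}^j(-1)^i\binom ji\gamma_{a+i}=\int_0^1u^{a-1}(1-u)^j\,d\nu(u)>0.$$

For $j\ge1$, the coefficients sum to zero and have absolute value at most $2^{j-1}$. For $j=\ell$, the integrand is largest at $1-u=\ell/(n-1)$, so $\delta_\ell\le(\ell/(n-1))^\ell$.

By Cauchy–Schwarz, $\delta_j^2\le\delta_{j-1}\delta_{j+1}$. Therefore

$$\frac{\delta_{j-1}}{\delta_j}\le\frac{\delta_0}{\delta_1}=\frac{\ln(a+2)}{\ln(a+2)-\ln(a+1)}\le(n+1)\ln(n+1)\le nL.$$

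Since $\delta_0\ge1/L$, we also have $\delta_1\ge1/(nL^2)$.

By symmetry, let $0\le y\le n$. Subtract from $y$ as many copies as possible of $\gamma_1-\gamma_3=1/2$, then of $\delta_1$, then of $\delta_2$, and so on up to $\delta_\ell$. The numbers of copies are at most $2n$, then $nL^2/2$, and then $nL$ each. The remainder is below $\delta_\ell$, and the resulting zero-sum vector satisfies

$$\|d\|_\infty\le2n+\tfrac12nL^2+nL(2^\ell-2)\le2^\ell nL^2.$$

So $\gamma$ is $(2^\ell nL^2,\delta_\ell)$-fine, and Lemma 3 gives the bound. Each expansion takes $\ell+1$ divisions. Step 1 uses the classical construction of a bistochastic matrix from a majorization. The remaining work is one flow computation and at most $n^2$ bipartite matchings. ∎

For large $n$, take $T=\lceil n^4/\eta\rceil$ and $\ell=\lfloor\log_2(n/L^2)\rfloor$. The unfairness is then at most $n^{-(1-o(1))\log_2n}$, and the same holds at horizon $T+1$.

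For comparison, the vertices lie on a sphere of radius $\Omega(1)$ about $\bar\gamma\mathbf 1$, so a target of depth $\eta$ is at distance $\Omega(\eta)$ from all of them. By (1), any sequence that ignores the horizon has unfairness $\Omega(\eta^2n^{-4})$ at $T$ or at $T+1$.

Finite differences reach only a fixed precision for fixed $n$. To go further we use the arithmetic of $\omega=\log_23$.

**Theorem 6.** *For every integer $r\ge1$ there is $n_0$ such that, for DCG with $n\ge n_0$ items, every interior target satisfies $e(T,x)\le T^{-r}$ for all large $T$.*

*Proof.* Put $j=2r$. By Dirichlet's theorem, for every large $H$ there is a nonzero $p\in\mathbb Z[X]$ of degree at most $j$, with coefficients $O(H)$, such that $\zeta=|p(\omega)|\le H^{-j}$.

We need a lower bound on $\zeta$. Let $\beta$ be algebraic of degree at most $j$ and height at most $B$, where $B\ge2$. The number $\ln3-\beta\ln2$ is nonzero by the Gelfond–Schneider theorem. By Baker's theorem [3, Theorem 3.1], its modulus exceeds $B^{-C(j)}$. Each root of $p$ has degree at most $j$ and height $O(H)$. Factoring $p$ therefore gives $\zeta\ge H^{-w}$ for large $H$, with an integer $w\ge1$ that depends only on $j$.

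Put $D=jw$ and $n_0=3\cdot2^D$. For $0\le a\le D$, rank $3\cdot2^a-1$ has exposure $1/(\omega+a)$. For any $g\in\mathbb Z[X]$ of degree at most $D$, partial fractions give

$$\sum_{a=0}^D(-1)^a\binom Da\frac{g(-a)}{\omega+a}=c\,g(\omega),\qquad c=\frac{D!}{\prod_{a=0}^D(\omega+a)}.$$

Thus $c\,g(\omega)=d^\top\gamma$ for an integer vector $d$, whose entries are bounded by a constant times the largest coefficient of $g$ in absolute value. We may assume that $\mathbf 1^\top d=0$, because the relation $2\gamma_3-\gamma_1=0$ has coefficient sum 1.

Apply this to $g=\pm p^i$ for $0\le i\le w$. Each of the numbers $c,c\zeta,\dots,c\zeta^w$ is then represented by a zero-sum vector with entries $O(H^w)$.

Expand $y\in[0,n]$ greedily along this list. The first term is used $O(1)$ times, and each later term at most $1/\zeta\le H^w$ times. The remainder is below $c\zeta^w\le cH^{-jw}$. Hence $\gamma$ is $(C'H^{2w},cH^{-jw})$-fine, with $C'$ independent of $H$.

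For a target of depth $\eta$, choose $H$ so that $C'H^{2w}=\eta T/n^2$. Lemma 3 gives $e(T,x)=O(T^{-1-j/2})=O(T^{-1-r})$. ∎

## 8 Conclusion

A Carathéodory decomposition represents expected exposure exactly, but it limits the accuracy of a finite sequence of rankings. When the horizon is known, for almost every PBM and target, each further $n-1$ rankings buy exactly one more power of $1/T$, until the BvN number is reached. All our constructions assume that the exposure model is known exactly.

Two questions remain open. When $n-1$ does not divide $N-1$, the bounds of Corollary 1 can differ, by less than one. For DCG we have shown that the optimal exponent tends to infinity with $n$, but we have not determined it.

## References

[1] T. Adams and E. Segal-Halevi. Perpetually fair assignments via balanced sequences of permutations. arXiv:2602.21687, 2026.

[2] M. Aka, E. Breuillard, L. Rosenzweig and N. de Saxcé. Diophantine approximation on matrices and Lie groups. *Geom. Funct. Anal.* 28, 2018. arXiv:1603.03800.

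[3] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

[4] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.

[5] A. J. Biega, K. P. Gummadi and G. Weikum. Equity of attention: Amortizing individual fairness in rankings. *SIGIR*, 2018.

[6] J. W. S. Cassels. *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

[7] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* 158, 2003.

[8] F. Diaz, B. Mitra, M. D. Ekstrand, A. J. Biega and B. Carterette. Evaluating stochastic rankings with expected exposure. *CIKM*, 2020.

[9] D. Halpern, X. Liu, E. Micha, Y. P. Ng and W. Suksompong. Proportionality in ranking compression. arXiv:2610.23193, 2026.

[10] D. Kleinbock and G. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148, 1998.

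[11] T. Kletti, J.-M. Renders and P. Loiseau. Introducing the expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. *WSDM*, 2022. arXiv:2202.03237.

[12] T. Kletti, J.-M. Renders and P. Loiseau. Pareto-optimal fairness-utility amortizations in rankings with a DBN exposure model. *SIGIR*, 2022. arXiv:2205.07647.

[13] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 1998.

[14] P. D. Mai, D.-T. Le, T.-A. Hoang and D. D. Le. Towards efficient Pareto-optimal utility-fairness between groups in repeated rankings. arXiv:2402.14305, 2024.

[15] M. Mendoza-Cadena, A. Merino, M. A. Nielsen and K. Schewior. Combinatorial perpetual scheduling: Existence and computation of low-height schedules. arXiv:2602.11826, 2026.

[16] M. Morik, A. Singh, J. Hong and T. Joachims. Controlling fairness and bias in dynamic learning-to-rank. *SIGIR*, 2020.

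[17] A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali and A. K. Khandani. Real interference alignment: Exploiting the potential of single antenna systems. *IEEE Trans. Inform. Theory* 60, 2014.

[18] W. M. Schmidt. Linear forms with algebraic coefficients. I. *J. Number Theory* 3, 1971.

[19] A. Singh and T. Joachims. Fairness of exposure in rankings. *KDD*, 2018.

[20] R. Tijdeman. The chairman assignment problem. *Discrete Math.* 32, 1980.
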